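# Financial Experiments in Incomplete Markets: Replication and the Number of Monitoring Dates

Claude

*Autonomous unpublished manuscript*

**Summary**

A positive price process and a martingale measure together define a statistical experiment. This paper asks whether uniqueness of such experiments, or replicability of the options that describe them, forces a market to be complete. No bound on the number of monitoring dates is sufficient.

For every $k$ we construct a continuous, non-Markovian price process, with volatility arbitrarily close to a constant, and consider it in its own filtration. Every square integrable claim on the price and its occupation measure at $k$ dates is replicable by trading the asset alone. This covers European, barrier, lookback, Asian and variance options. Nevertheless the filtration carries infinitely many further Brownian motions, and some option on $k+1$ prices has no unique price. In a variant the market is incomplete although every martingale measure gives the Black-Scholes experiment at each fixed time.

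We also treat $n$-factor Barndorff-Nielsen–Shephard models without leverage. The mean reversion rates are distinct, and the jumps are bounded and compound Poisson, with a law dominating a multiple of Lebesgue measure on a ball. Dynamically traded options on $k$ prices complete this market if and only if no nonzero polynomial vanishes on an explicit cone. For commensurable rates exactly $\lceil n/2\rceil$ dates are needed.

**Résumé**

Pour tout entier $k$, nous construisons un marché incomplet à prix continu, muni de sa filtration naturelle, où tout actif contingent de carré intégrable ne dépendant que du prix et de sa mesure d'occupation en $k$ dates est réplicable. Pour une classe de modèles de Barndorff-Nielsen et Shephard, nous caractérisons le nombre de dates nécessaire pour que les options complètent le marché.

*AMS subject classification: Primary 91G20; Secondary 60G44, 62B15.*

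## 1 Introduction

Janssen and Tietje [13] represent a positive price process as the likelihood ratio process of a filtered experiment. Option prices then become combinations of power functions of tests, and the martingale measure is a nuisance parameter. Their Theorem 4.8 characterizes uniqueness of this measure by a conditional completeness property of the complementary experiments.

That property concerns measures on the whole path space. In LeCam's theory, however, an experiment matters only through the law of its likelihood ratios. In finance such laws amount to prices of options with finitely many monitoring dates. One may therefore hope for a simpler criterion.

- For statisticians the question is whether the martingale measure is unique once all martingale measures lead to equivalent experiments.
- For researchers in finance it is whether a market is complete once all European options, or all options with $k$ monitoring dates, can be replicated.

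Adding irrelevant noise to the filtration gives a trivial negative answer, so we always use the filtration generated by the price. The answer is then positive in finite discrete time and for Markov prices. Our main result is that for continuous prices in general it is negative, for every $k$.

We recall the closest earlier work. Romano and Touzi [16] showed that one call completes certain stochastic volatility models. Davis and Obłój [6] proved this for any non-affine European payoff in two-factor diffusions with analytic prices, and named models with jumps as a remaining problem; see also Schwarz [17]. In these results the option reveals the second factor. Campi [5] studied completeness relative to prescribed finite dimensional distributions. Kardaras and Ruf [14] showed that a complete market can become incomplete in the filtration of its price.

Non-Brownian continuous martingales with Brownian or lognormal marginals are given by Albin [1], Hobson [11] and Beiglböck, Lowther, Pammer and Schachermayer [3]. These papers compare different models and do not concern replication. Föllmer, Wu and Yor [10] constructed, for every $k$, other laws equivalent to Wiener measure with the same $k$-dimensional marginals. Such laws cannot be martingale measures. We need a market whose *entire* set of equivalent martingale measures shares its $k$-dimensional marginals, and we know of no earlier incomplete example in the natural filtration, even for $k=1$.

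Section 2 states the main theorem. Section 3 constructs the price process from the nested crossings of Brownian motion, which go back to Knight [15] and were used to build time changes by Decrouez and Jones [7]. The idea is the following.

- An independent Brownian motion is written into the volatility in enciphered form, as with a one-time pad.
- The keys are stored in the order of small loops of the price. They can be read from the whole path, but not from $k$ dates.

Section 4 proves replicability by exchanging loops, a symmetry familiar for Markov chains from Diaconis and Freedman [8]. Section 5 fits the example to Black-Scholes prices with Hobson's mixing device [11]. Section 6 turns to a Markov factor model with jumps, where the number of dates needed to complete the market depends on the arithmetic of the mean reversion rates.

## 2 Price processes and experiments with $k$ dates

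In this section we connect replication with uniqueness of experiments. The interest rate is zero and the horizon $T$ is finite. The price $X$ is a positive square integrable $Q$-martingale with $X_0=1$, and $(\mathcal F_t)$ is the usual augmentation of its natural filtration. Let $\mathcal P$ be the set of martingale measures equivalent to $Q$.

A claim $H\in L_2(\mathcal F_T,Q)$ is *replicable* if $H=E_QH+\int_0^T\vartheta\,dX$ for a predictable $\vartheta$ with $E_Q\int_0^T\vartheta^2d[X]<\infty$. Replicable claims form a closed subspace of $L_2$. If $X$ is continuous, a bounded replicable claim has the same expectation under all $Q'\in\mathcal P$, because its value process is a bounded $Q'$-local martingale.

For $Q'\in\mathcal P$ and dates $t_1\le\dots\le t_k$ consider the experiment
$$\{Q',\ X_{t_1}\cdot Q',\ \dots,\ X_{t_k}\cdot Q'\}.\tag{2.1}$$
Its equivalence class corresponds to the law $\mathcal L(X_{t_1},\dots,X_{t_k}\mid Q')$. The restricted experiments of [13, Section 4] require one date. The complementary experiments have likelihood ratios $X_T/X_t$ and require two.

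**Definition 2.1** *A $k$-date option is a Borel function of $(X_{t_1},\dots,X_{t_k})$ for some deterministic dates in $[0,T]$. If $dX=X\sigma\,dW$, let*
$$O_t=\int_0^t\delta_{(X_s,\sigma_s)}\,ds$$
*be the occupation measure of price and volatility. A $k$-date occupation claim is a Borel function of*
$$\Xi=(X_{t_j},O_{t_j})_{j\le k}.\tag{2.2}$$
*Finite measures carry the weak topology.*

**Example 2.2** The measure $O_t$ determines the maximum, the minimum and the average of the price on $[0,t]$. It also determines the realized variance and the time spent in any corridor. Hence European, digital, barrier, lookback, Asian and variance options are occupation claims with $k=1$. Their forward starting versions have $k=2$.

The following elementary observation explains why a positive answer might be expected.

**Proposition 2.3** *Suppose that all bounded one-date options are replicable. If there are finitely many trading dates, or if $X$ is Markov under $Q$, then every claim in $L_2$ is replicable.*

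**Proof:** Let $s<t$, let $\xi$ be bounded and $\mathcal F_s$-measurable, and let $\vartheta$ replicate a bounded claim $g(X_t)$. Then
$$\xi g(X_t)=\xi E_Q[g(X_t)\mid\mathcal F_s]+\int_s^t\xi\vartheta\,dX .$$
With finitely many dates, take for $s$ the predecessor of $t$ and use induction on $t$. In the Markov case the conditional expectation is a function of $X_s$, so induction on $m$ applies to products $g_1(X_{t_1})\cdots g_m(X_{t_m})$. These products span a dense subspace. $\square$

**Theorem 2.4** *Let $k\in\mathbb N$, $r\in\mathbb N\cup\{\infty\}$ and $T>0$. For every sufficiently small $\varepsilon>0$ there is a price process*
$$dX_t=X_t\sigma_t\,dW_t,\qquad 1-2\varepsilon\le\sigma_t^2\le1,\qquad 0\le t\le T,$$
*with right continuous $\sigma$, which has the following properties in its natural filtration.*

*(a) The filtration carries $r$ further Brownian motions, independent of each other and of $W$. In particular $\mathcal P$ is infinite.*

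*(b) Every square integrable $k$-date occupation claim is replicable.*

*(c) The price of some bounded continuous $(k+1)$-date option is not constant on $\mathcal P$.*

**Remark 2.5** *(a)* By part (b), the vector (2.2) is ancillary for the family $\mathcal P$, and the experiments (2.1) are equivalent for all $Q'\in\mathcal P$. For $k\ge2$ this includes all restricted and complementary experiments. Uniqueness of their equivalence classes can therefore not replace the condition in [13, Theorem 4.8]. Likewise, the converse of [13, Remark 2.4(c)] fails when the experiments are taken without the real world measure and up to equivalence.

*(b)* Dynamic trading in all the claims of Example 2.2 does not reduce the incompleteness at all, since each of them is redundant.

*(c)* No incomplete market satisfies part (b) for all $k$ at once, because the options with finitely many dates are dense in $L_2$. Part (c) shows that every step from $k$ to $k+1$ dates is a strictly stronger requirement.

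## 3 A price process built from crossings

We now construct the process. Let $\beta$ and $Z=(Z^j)_{j\le r}$ be independent standard Brownian motions on $[0,\infty)$ under $Q$, with augmented filtration $(\mathcal G_u)$. Put $Y_u=\beta_u-u/2$. We call $u$ business time and $t$ calendar time, and write $E$ for $E_Q$.

For $n\ge1$, the successive times at which $Y$ has moved by $2^{-n}$ cut $[0,\infty)$ into half open intervals, the *crossings of level $n$*. Let $s_v$ be the starting time of a crossing $v$.

A crossing $v$ of level $n$ is a union of consecutive pairs of crossings of level $n+1$. Each pair except the last brings $Y$ back to $Y_{s_v}$ and is called a *loop* of $v$. Its *orientation* is $+1$ if it goes up and then down, and $-1$ otherwise. By the strong Markov property the successive pairs, viewed as paths of increments, are independent and identically distributed.

**Definition 3.1** *A crossing $v$ of level $n$ is active if*

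- *$Y_{s_v}\in2^{1-n}\mathbb Z$,*
- *$v$ has at least $2k$ loops, and*
- *loops $2j-1$ and $2j$ have opposite orientations for $j=1,\dots,k$.*

*These two loops form block $j$ of $v$. The part of $v$ after block $k$ is its tail. The key $\eta_v$ is the product of the orientations of loops $1,3,\dots,2k-1$.*

Fix a sequence $(j_n,q_n)_{n\ge1}$ in which every pair of a coordinate index $j$ and a rational number $q$ occurs infinitely often, with $(j_1,q_1)=(1,0)$. The *message* of an active crossing of level $n$ is
$$m_v=+1\ \text{ if } Z^{j_n}_{s_v}>q_n,\qquad m_v=-1\ \text{ otherwise.}$$
Put $d_n(u)=1$ if $u$ lies in the tail of an active crossing $v$ of level $n$ with $\eta_vm_v=+1$, and $d_n(u)=0$ otherwise. Activity and key are known when the tail begins, so $d_n$ is adapted and right continuous.

For $0<\varepsilon\le1/3$ define
$$\tau_u=1+\sum_{n\ge1}\varepsilon^nd_n(u),\qquad A_u=\int_0^u\tau_w\,dw,\qquad \gamma=A^{-1},\qquad X_t=\exp(Y_{\gamma_t}).\tag{3.1}$$
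Then $1\le\tau\le1+2\varepsilon$, and each $\gamma_t\le t$ is a stopping time. Since $\sum_{l>n}\varepsilon^l<\varepsilon^n$, the value $\tau_u$ determines all digits $d_n(u)$.

**Lemma 3.2** *We have $\mathcal F_t=\mathcal G_{\gamma_t}$.*

**Proof:** Clearly $\mathcal F_t\subset\mathcal G_{\gamma_t}$. For the converse we first show that active crossings are plentiful.

Every second crossing of level $n$ starts in $2^{1-n}\mathbb Z$. Independently of the past, it is then active with probability $(2p_n^2(1-p_n)^2)^k$. Here $p_n\to1/2$ is the probability that a crossing of level $n+1$ goes up. The mesh of the crossings tends to zero on bounded intervals. Hence a fixed open interval contains an active crossing of level $n$ with probability tending to one. Almost surely, therefore, every open interval contains for each $(j,q)$ an active crossing whose level satisfies $(j_n,q_n)=(j,q)$.

The path of $X$ on $[0,t]$ determines $\gamma=\langle\log X\rangle$ on $[0,t]$. It thus determines $Y$, $\tau$ and all digits before time $\gamma_t$. It also determines the key, and hence the message, of every active crossing completed before $\gamma_t$.

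Let $0<u\le\gamma_t$. If $Z^j_u>q$, all messages of type $(j,q)$ in a small interval $(u-h,u)$ equal $+1$. If $Z^j_u<q$, they all equal $-1$. Such messages exist for every $h$, so $Z^j_u$ is determined. Finally, up to null sets, $\mathcal G_{\gamma_t}$ is generated by $\gamma_t$ and the process $(\beta,Z)$ stopped at $\gamma_t$. $\square$

**Proof of Theorem 2.4(a):** Put
$$W_t=\int_0^{\gamma_t}\sqrt{\tau}\,d\beta,\qquad B^j_t=\int_0^{\gamma_t}\sqrt\tau\,dZ^j,\qquad\sigma_t^2=1/\tau_{\gamma_t}.$$
By Lemma 3.2 and Lévy's theorem, $W,B^1,B^2,\dots$ are independent $(\mathcal F_t)$-Brownian motions. Moreover $dX=X\sigma\,dW$, with the stated bounds on $\sigma$. For each real $\theta$ the density $\exp(\theta B^1_T-\theta^2T/2)$ defines an element of $\mathcal P$. $\square$

## 4 Changing messages and replication

In this section we show that future messages have no influence on the law of (2.2). Fix the dates $t_1\le\dots\le t_k$. For a deterministic continuous path $z$, let $\Xi(z)$ be the vector (2.2) obtained when $Z$ is replaced by $z$ in the construction.

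**Lemma 4.1** *Let $u_0\ge0$ and $z^0=z(\cdot\wedge u_0)$. Then*
$$\big((\beta_u)_{u\le u_0},\,\Xi(z)\big)\quad\text{and}\quad\big((\beta_u)_{u\le u_0},\,\Xi(z^0)\big)$$
*have the same law.*

**Proof:** *Step 1: interpolation.* In *model $n$*, compute the messages of levels at most $n$ from $z$, and those of higher levels from $z^0$. Let $\Xi_n$ be the resulting vector. Then $\Xi_0=\Xi(z^0)$.

The process $\tau$ of model $n$ converges uniformly to the one defined by $z$. Since
$$O_t=\int_0^{\gamma_t}\delta_{(e^{Y_u},\,\tau_u^{-1/2})}\,\tau_u\,du,$$
it follows that $\Xi_n\to\Xi(z)$. So it suffices to compare models $n$ and $n-1$ for a fixed $n\ge1$.

*Step 2: exchanges.* To *exchange* a block means to run through its two loops in the opposite order. For a finite set $F_0$ of pairs $(i,j)$, let $S_{F_0}$ exchange block $j$ of the $i$-th crossing of level $n$ whenever that crossing is active.

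Given the number of loops in each crossing of level $n$, the loops are independent and identically distributed, and independent of the final pairs. Activity is invariant under exchanges. Thus $S_{F_0}$ is an involution which preserves the law of $Y$.

An exchange in a crossing $v$ of level $n$ has the following effects.

1. All crossings of level at most $n$ keep their endpoints, their activity and their messages. The active ones also keep the endpoints of their blocks and their tails. The key $\eta_v$ is reversed, and the other keys of these levels are unchanged.
2. The crossings of higher level inside the block are translated in time with their loop. They keep their starting values, their activity and their keys.

Call an active crossing of level $n$ *altered* if $z$ and $z^0$ give it different messages. Such a crossing $v$ starts after $u_0$. Compare model $n$ on the path $Y$ with model $n-1$ on the path in which one block of $v$ is exchanged.

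Both $\eta_v$ and $m_v$ are reversed, so $d_n$ is unchanged on $v$. The digits $d_1,\dots,d_n$ are constant on the block. The higher digits travel with the loops, because after $u_0$ their messages depend on the level only. Hence, on $v$, the two models differ only in the order of two pieces of the path $(Y,\tau)$. In particular, each block and the tail of $v$ have the same calendar length and the same occupation measure in both models.

*Step 3: choice of the blocks.* In model $n$, consider the altered crossings which begin before calendar time $t_k$. From each of them select the first block whose open calendar interval contains none of the dates, if there is such a block. Let $F$ be the finite set of selected pairs $(i,j)$. Define $F'$ by the same rule in model $n-1$.

If an altered crossing has no such block, its $k$ blocks contain all $k$ dates. Its tail then lies after $t_k$, and its message has no effect on $\Xi_n$.

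Suppose that $F(Y)=F_0$, and apply Step 2 to the crossings in their order. Model $n$ on $Y$ and model $n-1$ on $S_{F_0}Y$ assign the same calendar times to the endpoints of the crossings and blocks of level $n$, up to the first such endpoint at or after $t_k$. No date lies inside an exchanged block. Therefore
$$F'(S_{F_0}Y)=F_0,\qquad \Xi_{n-1}(S_{F_0}Y)=\Xi_n(Y),$$
and the path on $[0,u_0]$ is unchanged.

The argument is symmetric in the two models, so $S_{F_0}$ maps $\{F=F_0\}$ onto $\{F'=F_0\}$. Summation over the countably many sets $F_0$ finishes the proof. $\square$

**Proof of Theorem 2.4(b):** By closedness we may assume that $H=f(\Xi)$ is bounded. Let $u_0<u_1$ and let $\xi$ be bounded and $\mathcal G_{u_0}$-measurable. Conditioning on $Z$ and using Lemma 4.1 gives
$$E\big[H\,\xi\,(Z^j_{u_1}-Z^j_{u_0})\big]=E\big[f\big(\Xi(Z_{\cdot\wedge u_0})\big)\,\xi\,(Z^j_{u_1}-Z^j_{u_0})\big]=0 .$$
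Thus $H$ is orthogonal to all square integrable stochastic integrals with respect to $Z$. As $H$ is $\mathcal G_{\gamma_T}$-measurable, Itô's representation theorem yields
$$H=EH+\int_0^{\gamma_T}\vartheta_u\,d\beta_u=EH+\int_0^T\frac{\vartheta_{\gamma_t}}{X_t}\,dX_t .$$
By Lemma 3.2 this is a trading strategy for the natural filtration. $\square$

Parts (a) and (b) hold for every $\varepsilon\le1/3$. For part (c) we use $k$ dates to obtain information about a key of level 1, and one more date to detect the corresponding digit.

Fix a continuous function $\varphi\ge0$ with $\{\varphi>0\}=(1/4,1/2)$. Define
$$\Gamma(t_1,\dots,t_k,u)=E\Big[\prod_{j=1}^k\varphi(Y_{t_j})\sum_v\sqrt{s_v}\,\eta_v\,1_{\{u\text{ lies in the tail of }v\}}\Big],$$
where the sum runs over the active crossings of level 1. This function does not depend on $\varepsilon$.

**Lemma 4.2** *The function $\Gamma$ does not vanish almost everywhere on $\{0<t_1<\dots<t_k<u<T\}$.*

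**Proof:** If some block of $v$ contains no $t_j$, exchanging the first such block reverses $\eta_v$ and changes nothing else in the integrand. So only the event that $t_j$ lies in block $j$ for every $j$ contributes.

Active crossings of level 1 start at integers. In such a crossing $\varphi(Y)$ can be positive within a block only if $Y_{s_v}=0$, and only during the loop of orientation $+1$.

For $\lambda\ge1$ put $\lambda_j=(j+1)\lambda$ and $t_0=0$. Integrate $\Gamma$ over $0<t_1<\dots<t_k<u<\infty$ against the weight
$$\exp\Big(-\sum_{j=1}^{k}\lambda_{j-1}(t_j-t_{j-1})-\lambda_k(u-t_k)\Big)\le e^{-\lambda u}.$$
By the strong Markov property the result is
$$G\,R\,\prod_{j=1}^kU_j\,\big(\ell(\lambda_j)-\ell(\lambda_{j-1})\big).\tag{4.1}$$
To define the factors, let $D$ be the duration of the first pair of crossings of level 2. Let $L_\pm$ be the event that this pair is a loop of orientation $\pm1$, and let $D_1$ be the duration of the first crossing of level 1. Then
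$$G=E\sum_{v\text{ of level }1,\ Y_{s_v}=0}\sqrt{s_v}\,e^{-\lambda_0s_v},\qquad R=E\int_0^{D_1}e^{-\lambda_ku}\,du,$$
$$\ell(\mu)=E[e^{-\mu D};L_-],\qquad U_j=E\Big[\int_0^De^{-\lambda_{j-1}t-\lambda_j(D-t)}\varphi(Y_t)\,dt;\ L_+\Big].$$
Indeed, block $j$ contributes $U_j\ell(\lambda_j)$ if its positive loop comes first, and $-\ell(\lambda_{j-1})U_j$ otherwise.

With positive probability $Y$ performs any prescribed finite sequence of crossings within an arbitrarily short time. Note also that
$$\ell(\lambda_{j-1})-\ell(\lambda_j)=E[e^{-\lambda_{j-1}D}(1-e^{-\lambda D});L_-].$$
Hence, for every $h>0$, each factor of (4.1) has absolute value at least $c_he^{-h\lambda}$ with some $c_h>0$.

On the other hand $|\Gamma|\le C\sqrt u$. If $\Gamma$ vanished almost everywhere for $u<T$, then (4.1) would be $O(e^{-\lambda T})$ as $\lambda\to\infty$. This is a contradiction. $\square$

**Proof of Theorem 2.4(c):** By Lemma 4.2 there are dates $t_1<\dots<t_k<t\le T$ with
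$$\int_0^t\Gamma(t_1,\dots,t_k,u)\,du\ne0 .$$
Put $g=\prod_j\varphi(\log X_{t_j})$ and $H=g\log X_t=g\,(\beta_{\gamma_t}-\gamma_t/2)$.

The variables $g$ and $g\beta_{\gamma_{t_k}}$ are $k$-date occupation claims, and $g(\beta_{\gamma_t}-\beta_{\gamma_{t_k}})$ is an integral with respect to $\beta$. All three are orthogonal to $Z^1_T$. Therefore
$$2E[HZ^1_T]=E[Z^1_T\,g\,(t-\gamma_t)].$$
Uniformly on the sample space,
$$t-\gamma_t=\int_0^{\gamma_t}(\tau_u-1)\,du=\varepsilon\int_0^td_1(u)\,du+O(\varepsilon^2).$$
On the tail of an active crossing $v$ of level 1 we have $d_1=(1+\eta_vm_v)/2$. If $s_v\le T$, then $E[Z^1_Tm_v\mid\beta]=\sqrt{2s_v/\pi}$. Dominated convergence gives
$$\lim_{\varepsilon\to0}\frac2\varepsilon\,E[HZ^1_T]=\frac1{\sqrt{2\pi}}\int_0^t\Gamma(t_1,\dots,t_k,u)\,du\ne0 .$$

Fix a small $\varepsilon$. Truncating the logarithm gives a bounded continuous $(k+1)$-date option $H'$ with $E[H'Z^1_T]\neq0$.

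The densities $\exp(\theta Z^1_T-\theta^2T/2)$ leave $\beta$ a Brownian motion. So the measures they define, restricted to $\mathcal F_T$, belong to $\mathcal P$. The corresponding price of $H'$ has derivative $E[H'Z^1_T]\neq0$ at $\theta=0$. $\square$

## 5 Black-Scholes experiments in an incomplete market

We now show that the common restricted experiments can be exactly those of the Black-Scholes model.

**Theorem 5.1** *Let $k\in\mathbb N$, $T>0$ and $0<\varepsilon\le1/3$. There is a price process $dX=X\sigma\,dW$, with $\sigma$ right continuous and $|\sigma^2-1|\le2\varepsilon$, which has the following properties in its natural filtration.*

*(a) The set $\mathcal P$ is infinite.*

*(b) Every square integrable $k$-date occupation claim is replicable.*

*(c) $\mathcal L(\log X_t\mid Q')=N(-t/2,t)$ for all $t\le T$ and all $Q'\in\mathcal P$.*

**Remark 5.2** *(a)* In this incomplete market every European call is replicable, and its initial cost is the Black-Scholes price. In the language of [13, Example 3.3], the Neyman Pearson tests have the Bayes risks of a Gaussian shift under every martingale measure.

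*(b)* Part (c) cannot be extended to two dates. For bounded right continuous $\sigma$, the second and fourth moments of $h^{-1/2}\log(X_{t+h}/X_t)$ tend to $E\sigma_t^2$ and $3E\sigma_t^4$ as $h\downarrow0$. Black-Scholes returns force $E\sigma_t^2=E\sigma_t^4=1$, and hence $\sigma_t^2=1$.

**Proof of Theorem 5.1:** We adapt the mixture of [11]. The choice between its two components must be made by the price itself, since an external coin could destroy replicability.

Let $t_0=T/2$, and let $\tilde X$ be the process (3.1), with volatility $\tilde\sigma$. Write $\tilde Y=\log\tilde X$, and let $p_t$ be the density of $N(-t/2,t)$. For $t=t_0+s\le T$ put
$$q_t(y)=E\,p_{t_0}(y-\tilde Y_s),\qquad \rho_t(y)=E\big[\tilde\sigma_s^2\,p_{t_0}(y-\tilde Y_s)\big].$$
Then $(1-2\varepsilon)q\le\rho\le q$. Itô's formula gives $\partial_tq=\frac12(\partial_y^2+\partial_y)\rho$ in integrated form.

Since $\langle\tilde Y\rangle_s\le s$, for every real $\theta$ we have
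$$Ee^{\theta\tilde Y_s}\le e^{s/8+\theta(\theta-1)s/2},\qquad p_{t_0}(x)\le(2\pi t_0)^{-1/2}e^{\theta(\theta-1)t_0/2-\theta x}.$$
Combining these bounds and minimizing over $\theta$ yields $q_t\le Cp_t$ with $C=\sqrt2\,e^{T/8}$. Put $c=1/(2C)$ and
$$h_t=\frac{p_t-cq_t}{1-c},\qquad a(t,y)=\frac{p_t(y)-c\rho_t(y)}{p_t(y)-cq_t(y)}\in[1,1+2\varepsilon].$$
The probability densities $h_t$ satisfy $h_{t_0}=p_{t_0}$ and $\partial_th=\frac12(\partial_y^2+\partial_y)(ah)$.

The function $a$ is right continuous in $t$ and locally Lipschitz in $y$, uniformly in $t$. Let $W'$ be a Brownian motion independent of $\tilde X$. The equation
$$dy_t=\sqrt{a(t,y_t)}\,dW'_t-\tfrac12a(t,y_t)\,dt,\qquad y_{t_0}=W'_{t_0}-t_0/2,$$
has a unique strong solution. For bounded measurable coefficients, every weak solution of the forward equation consisting of probability measures is the flow of marginals of a solution of the martingale problem [9, Theorem 2.6]. So $y_t$ has density $h_t$.

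Choose an event $\Lambda$ of probability $c$ in the $\sigma$-field of the Brownian bridge of $W'$ on $[0,t_0]$. It is independent of $W'_{t_0}$. Define $X_t=\exp(W'_t-t/2)$ for $t\le t_0$. For $t>t_0$ put
$$X_t=X_{t_0}\tilde X_{t-t_0}\ \text{ on }\Lambda,\qquad X_t=e^{y_t}\ \text{ on }\Lambda^c .$$
Then $\log X_t$ has density $cq_t+(1-c)h_t=p_t$ under $Q$.

Up to time $t_0$, and afterwards on $\Lambda^c$, the natural filtration is generated by $W'$. All claims on these parts are replicable.

On $\Lambda$, a $k$-date occupation claim is a function of the path up to $t_0$ and of a vector (2.2) for $\tilde X$. It is an $L_2$-limit of sums of products $\xi f(\tilde\Xi)$ with bounded $f$ and bounded $\mathcal F_{t_0}$-measurable $\xi$. These products are replicable by Theorem 2.4(b). This proves (b), and (c) follows.

For (a), change the drift of the Brownian motion $B^1$ of $\tilde X$ on $\Lambda$. $\square$

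## 6 Completion of a market with jumps in volatility

The process of Section 3 depends on its whole past. In this section we consider a finite dimensional Markov model and let the options be traded dynamically. Even here no fixed number of dates works for all dimensions. We use a multi-factor model of the type introduced by Barndorff-Nielsen and Shephard [2], under the following assumptions.

*(B1)* The process $L$ is compound Poisson in $\mathbb R^n$ and independent of the Brownian motion $W$. Its Lévy measure $\nu$ has compact support in $(0,\infty)^n$ and dominates a positive multiple of Lebesgue measure on some open ball.

*(B2)* The rates $\kappa_1,\dots,\kappa_n>0$ are distinct, the initial values $V_0^i>0$ are deterministic, and
$$dV^i_t=-\kappa_iV^i_t\,dt+dL^i_t,\qquad\sigma_t^2=\sum_iV^i_t,\qquad dX_t=X_t\sigma_t\,dW_t .$$

The functions $e^{-\kappa_it}$ are linearly independent, so $\sigma^2$ reveals each jump of $L$ immediately. Thus $(\mathcal F_t)$ is the augmented filtration of $(W,L)$.

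We say that *$k$ dates complete the market* if $Q$ is the only equivalent measure under which $X$ and all processes $E_Q[H\mid\mathcal F_t]$ are martingales, where $H$ runs through the bounded $k$-date options. This is condition (1) of [13, Theorem 4.8] for the enlarged market. Occupation claims are not admitted here. Put
$$b(t)=\Big(\frac{1-e^{-\kappa_it}}{\kappa_i}\Big)_{i\le n},\qquad \Sigma_k=\Big\{\sum_{j=1}^k\lambda_jb(t_j):\ \lambda_j\in\mathbb R,\ t_j>0\Big\}.$$
Let $d$ be the dimension over $\mathbb Q$ of the rational span of $\kappa_1,\dots,\kappa_n$.

**Theorem 6.1** *Assume (B1) and (B2). Then $k$ dates complete the market if and only if no nonzero polynomial vanishes on $\Sigma_k$. The least such number $k^*$ satisfies*
$$\frac n{d+1}\le k^*\le\Big\lceil\frac n2\Big\rceil .$$
*In particular $k^*=\lceil n/2\rceil$ for commensurable rates. Moreover, $k^*=1$ if and only if $d\ge n-1$.*

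**Remark 6.2** The obstruction is statistical incompleteness of an exponential family whose natural parameter satisfies a polynomial relation. The perturbation used below is that of Wijsman [19]. The converse is the density criterion for ridge functions of Vostrecov and Kreines [18]. A related analyticity argument for bond markets appears in Björk, Kabanov and Runggaldier [4].

**Proof of Theorem 6.1:** The assertions about $k^*$ follow from the criterion and Lemma A.1 in the appendix. For the criterion, note that for $t\le s$
$$\int_t^s\sigma_u^2\,du=b(s-t)\cdot V_t+\int_t^sb(s-u)\cdot dL_u .\tag{6.1}$$
Given $L$, the logarithmic returns are independent and Gaussian, with laws determined by these integrals.

Suppose first that a nonzero polynomial $P$ vanishes on $\Sigma_k$. Since $\Sigma_k$ is a cone, $P$ can be taken real and homogeneous. Let $\chi\neq0$ be smooth with compact support in the ball of (B1), and put $w=P(\partial)\chi$. Then $w\ne0$, and its Fourier transform vanishes on $\Sigma_k$, which contains $0$.

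For small $\delta>0$, the measure $\nu'=\nu+\delta w(y)\,dy$ has a $\nu$-density between $1/2$ and $3/2$. Replacing $\nu$ by $\nu'$ defines a measure $Q'\in\mathcal P$ different from $Q$.

By (6.1), the joint conditional characteristic function of the integrated variances up to $t_1,\dots,t_k$ involves the Lévy measure only through
$$\int(e^{i\psi\cdot y}-1)\,\nu(dy),\qquad\psi\in\Sigma_k .$$
These integrals are the same for $\nu'$. Hence $(X_{t_1},\dots,X_{t_k})$ has the same conditional law given $\mathcal F_t$ under $Q$ and $Q'$. All option price processes are thus $Q'$-martingales, and $k$ dates do not complete the market.

Now suppose that there is no such polynomial. Let $Q'$ be an equivalent martingale measure for the enlarged market. Then $W=\int(X\sigma)^{-1}dX$ is a $Q'$-Brownian motion. By Girsanov's theorem for random measures [12, III.3.17], the jump measure $N$ of $L$ has a $Q'$-compensator $g_t(y)\nu(dy)dt$. Here $g_t\in L_1(\nu)$ for almost all $(t,\omega)$.

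For $0=t_0<t_1<\dots<t_k\le T$ and $\xi\in\mathbb R^k$ consider
$$H=\exp\Big(i\sum_j\xi_j\log(X_{t_j}/X_{t_{j-1}})\Big).$$
Put $\mu_j=(\xi_j^2+i\xi_j)/2$ and $\mu_{k+1}=0$. By (6.1), the price of $H$ at $t<t_1$ is
$$M_t=\exp\big(i\xi_1\log X_t-\psi_t\cdot V_t+c(t)\big),\qquad\psi_t=\sum_j(\mu_j-\mu_{j+1})\,b(t_j-t),$$
with a deterministic smooth function $c$. As $M$ is a $Q$-martingale,
$$\frac{dM_t}{M_{t-}}=i\xi_1\sigma_t\,dW_t+\int(e^{-\psi_t\cdot y}-1)\,\big(N(dt,dy)-\nu(dy)dt\big).$$
It is also a $Q'$-martingale. So $\Phi_t(\psi_t)=0$ for almost all $(t,\omega)$ with $t<t_1$, where
$$\Phi_t(\psi)=\int(e^{-\psi\cdot y}-1)(g_t(y)-1)\,\nu(dy)$$
is an entire function of $\psi$.

Use rational parameters and then continuity. For almost all $(t,\omega)$ the identity holds simultaneously for all $\xi$ and all dates after $t$. The identity theorem, applied to each $\mu_j$ and each $t_j$, shows that $\Phi_t$ vanishes on $\Sigma_k$.

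Since $\Sigma_k$ is a cone, every homogeneous term of the Taylor series of $\Phi_t$ vanishes on it, and is therefore zero. The Laplace transform of $(g_t-1)\nu$ is thus constant. As $\nu(\{0\})=0$, we obtain $g_t=1$.

The process $(W,L)$ now has the same deterministic characteristics under $Q'$ and $Q$. These determine its law [12, II.4.15], so $Q'=Q$. $\square$

**Example 6.3** Let $n=3$ and $\kappa=(1,2,3)$. Then
$$3b_1(b_1-2b_2+b_3)=4(b_1-b_2)^2 .$$
Continuous trading in European options of all strikes and maturities leaves this market incomplete, while two-date options complete it. For $\kappa=(1,2,\pi)$ we have $d=2$, and European options suffice.

## A Appendix

**Lemma A.1** *In the notation of Section 6, the following statements hold.*

*(a) If $k(d+1)<n$, some nonzero polynomial vanishes on $\Sigma_k$.*

*(b) If $2k\ge n$, no nonzero polynomial vanishes on $\Sigma_k$.*

*(c) If $d\ge n-1$, no nonzero polynomial vanishes on $\Sigma_1$.*

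**Proof:** Let $\omega_1,\dots,\omega_d$ be a basis of the additive group generated by the $\kappa_i$. Each $e^{-\kappa_it}$ is a Laurent monomial in the $d$ algebraically independent functions $e^{-\omega_lt}$, and conversely.

*(a)* The set $\Sigma_k$ lies in the image of a rational map of $k(d+1)$ variables. The $n$ components of this map are algebraically dependent.

*(b)* Take distinct $t_j>0$, and let $c\in\mathbb R^n$ be orthogonal to all $b(t_j)$ and $b'(t_j)$. Then $c\cdot b$ has at least $2k+1>n$ real zeros counted with multiplicity, including the one at $0$. A nontrivial real combination of $n+1$ distinct real exponentials has at most $n$ such zeros. Hence $c=0$.

The map $(\lambda_j,t_j)_j\mapsto\sum_j\lambda_jb(t_j)$ therefore has rank $n$ when all $\lambda_j\neq0$. So $\Sigma_k$ has interior points.

*(c)* Put $u_i(t)=1-e^{-\kappa_it}$. A nonzero polynomial vanishing on $\Sigma_1$ would give a nonzero homogeneous relation among $u_1,\dots,u_n$. These functions generate a field of transcendence degree $d$, so for $d=n$ there is no relation.

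For $d=n-1$, the ideal of relations is prime of height one, and hence principal. Its generator divides a homogeneous polynomial and is thus homogeneous. Every relation satisfied by $u(t)$ is then satisfied by $su(t)$ for all real $s$.

Choose integers $m_i$, not all zero, with $\sum_im_i\kappa_i=0$. They give the relation $\prod_i(1-u_i)^{m_i}=1$. Consequently
$$\prod_i\big(1-su_i(t)\big)^{m_i}=1$$
as rational functions of $s$. This is impossible, since for $t>0$ the numbers $u_i(t)$ are distinct and nonzero. $\square$
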